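# The Price of Unbiased Gradients in Message Batching: Resynchronization, Minimum Variance and Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately a sensor node can estimate the derivative of its cost with respect to the batching time $W$ when it has no traffic model. The receiver samples the channel according to a Poisson process of known rate. Variances are evaluated under Poisson arrivals, with the number of messages $N\to\infty$ and then $W\to\infty$ at fixed rates. We first show that the perturbed paths in the Smoothed Perturbation Analysis (SPA) estimator of Ning and Cassandras need on average order $W$ batching periods to resynchronize. At the optimal batching time, this estimator has variance of order $W^5/N$. We then give an on-line estimator of minimum variance among those that are unbiased for every arrival law. Its variance at the optimum is of order $W^3/N$. The leading constants are explicit. Finally, with $o(W^3)$ messages no estimator, biased or not, can reliably find the sign of the derivative once weak periodic modulation of the traffic is allowed.

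**Keywords** Wireless sensor network · Perturbation analysis · Batching · Minimum variance estimation · Coupling

## 1 Introduction

A sensor node that uses low-power listening must transmit a preamble until its receiver next samples the channel. Ning and Cassandras (2010) proposed sharing one preamble among several messages by waiting $W$ time units before starting it. They optimized the resulting trade-off between delay and energy for Poisson traffic. For unknown traffic they derived gradient estimators by Smoothed Perturbation Analysis (SPA) (Gong and Ho 1987; Fu and Hu 1997).

These estimators are unbiased whatever the arrival law. They launch a perturbed path from each batching period and follow it until it resynchronizes with the nominal path. Ning and Cassandras observed a large variance for the delay derivative in simulations, but did not determine how the variance or the resynchronization time depends on $W$. This raises a question: *is the variance a defect of this estimator, or is it the price of not knowing the traffic?*

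Several lines of work are related. Cao and Chen (1997) express the effect of a perturbation through potentials, and Heidergott et al. (2010) study estimators built from coupled paths. Glynn and Olvera-Cravioto (2019) compute limiting variances of likelihood ratio estimators, and Lam et al. (2021) give minimax results for black-box finite differences. Arya et al. (2026) improve SPA by integrating out part of the randomness, and demonstrate large gains experimentally. To our knowledge, none of this work identifies the smallest variance compatible with ignorance of the input law.

We make three contributions, all for Poisson channel sampling. Let $\lambda$ and $\mu$ be the arrival and sampling rates, and put

$$a=1/\lambda,\qquad b=1/\mu,\qquad \sigma^2=a^2+b^2,\qquad T=W+a+b .$$

First, we find the resynchronization time and the variance of SPA. Second, we find the minimum variance of an estimator that is unbiased for all traffic, and attain it with constant amortized work per message. Under Poisson arrivals, the large-$N$ values of $N\times$ variance behave as follows as $T\to\infty$.

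| Derivative of | SPA | Minimum possible |
|---|---|---|
| average delay | $7T^4/(120\sigma^4)$ | $a^3T^3/(180\,b\sigma^5)$ |
| average preamble | $2ab^2T/(3\sigma^4)$ | $2a^7/(3\sigma^4T^3)$ |
| combined cost, at its optimum | $T^5/(6a\sigma^4)$ | $a^3T^3/(180\,b\sigma^5)$ |

Thus a factor of order $W^2$ can be removed at the optimum, and the remaining $W^3$ cannot. Third, we show that a resonance with weakly periodic traffic imposes the scale $W^3$ on biased estimators too.

The optimality argument is the classical one of Rao–Blackwell and Lehmann–Scheffé (Lehmann and Casella 1998); the main work is in evaluating the variances. We close the second-moment equations as is done for bilinear time series (Giraitis and Surgailis 2002). Resonance in modulated Poisson processes with dead time, and its analysis by a three-term recurrence, appear in Deger et al. (2010). We add its sharp scale and its consequence for estimation.

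Section 2 sets up the model and Section 3 analyzes SPA. Section 4 treats the optimal estimator and Section 5 the resonance. Section 6 concludes.

## 2 Problem description and discrete event model

### 2.1 Batching and the SPA estimator

Messages arrive at times $A_1<A_2<\cdots$, which are Poisson with rate $\lambda$ unless stated otherwise. Sampling events form an independent Poisson process of rate $\mu$. The counting processes are $A(t)$ and $S(t)$. We write $\tilde A=A-\lambda t$ and $\tilde S=S-\mu t$, and let $\mathcal A$ be the $\sigma$-field of the arrivals. Integrands against these processes are evaluated at left limits.

The sender starts empty. A message that finds it empty opens a *batching period* (BP). The preamble of the $i$th BP starts $W>0$ time units later, at time $t_i$. The first sampling event after $t_i$, at time $z_i$, empties the buffer. Set $z_0=0$.

The state $x_t$ is $\mathsf e$ if the buffer is empty, and otherwise the remaining timer $r\in[0,W]$. We write $\mathsf p$ for the state $r=0$, in which the preamble is on. The indicators of these two states are $1_{\mathsf e}$ and $1_{\mathsf p}$, and $n_t$ is the buffer content.

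Suppose the first $N$ messages occupy $B$ BPs. Let $C_D$ be their total delay, let $C_Q=\sum_{i\le B}(z_i-t_i)$, and let $C_J=C_D+\alpha C_Q$ with $\alpha\geq 0$. In our notation, Lemma 1 of Ning and Cassandras (2010) gives the long-run averages per message:

$$\bar D=\frac T2+\frac{b^2-a^2}{2T},\qquad \bar Q=\frac{ab}{T},\qquad J=\bar D+\alpha\bar Q. \tag{1}$$

For large $\alpha$, the optimum is therefore at $T^2=b^2-a^2+2\alpha ab$.

The $i$th *perturbed path* $x^i$ is obtained by inserting one sampling event immediately after $t_i$. Denote its costs by $C^i_D$ and $C^i_Q$. The SPA estimators (Eqs. 43 and 52 of that paper) are

$$G_D=\frac1N\sum_{i\le B}H_i(C_D-C_D^i),\qquad G_Q=\frac1N\sum_{i\le B}\big[H_i(C_Q-C^i_Q)-1\big], \tag{2}$$

and $G_J=G_D+\alpha G_Q$. For Poisson sampling, the weights in their Eq. 26 reduce to

$$H_i=\frac{S(t_i)-S(z_{i-1})}{t_i-z_{i-1}} .$$

The sampling events counted here affect neither $x$ nor $x^i$. Given $\mathcal A$ and these two paths, the numerator is thus Poisson, and $H_i$ has mean $\mu$ and variance at most $\mu/W$. All its moments stay bounded as $W\to\infty$.

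We write $v(G)=\lim_{N\to\infty}N\operatorname{Var}G$. For SPA, our statements about $v$ hold for both the upper and the lower limit, so existence of the limit is not needed. A dot denotes $\partial/\partial W$. Unless stated otherwise, $O$, $o$ and $\sim$ refer to $T\to\infty$ with $\lambda,\mu$ fixed. We drop the subscripts $D,Q,J$ in statements that apply to each metric.

### 2.2 Resets and a cost decomposition

Call a sampling event at time $s\ge W$ a *reset* if no message arrives in $[s-W,s]$. Every copy of the system, nominal or perturbed, is empty after a reset.

The interarrival intervals, with their sampling events, are i.i.d., and each contains a reset with positive probability. Consider the stretch from the last such interval before $A_N$ (or from time 0, if there is none) through the first one after $A_N$. For fixed $W$, its length and its number of events have moments of every order bounded uniformly in $N$. The same holds with a fixed time $t$ in place of $A_N$.

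We write $\mathcal R$ for any term bounded by a polynomial in these two quantities, with coefficients that may depend on $W$. Adding $\mathcal R$ to $NG$ does not change $v(G)$.

Define the *phase* as the expected time until the next BP opens:
$$\phi(\mathsf e)=a,\qquad \phi(r)=r+a+b .$$
Checking the cases $\mathsf e$, $\mathsf p$ and $r>0$ gives

$$d\phi(x_t)=-dt+T1_{\mathsf e}\,dA-a1_{\mathsf e}\,d\tilde A-b1_{\mathsf p}\,d\tilde S. \tag{3}$$

Next, let $c(x)$ be the expected cost charged to a message that arrives in state $x$, and let $w$ be the cost rate during a preamble.

- For delay, $c(r)=r+b$, $c(\mathsf e)=W+b$, $w=n_t$ and $\bar c=\bar D$.
- For the preamble, $c(r)=0$, $c(\mathsf e)=b$, $w=1$ and $\bar c=\bar Q$.

Quantities for $J$ are the corresponding linear combinations. Put

$$\psi=(c-\bar c)(1-1_{\mathsf e}),\quad V(\mathsf e)=0,\quad V(r)=\lambda b\psi(0)+\lambda\int_0^r\psi,\quad \gamma=(bw+V(\mathsf p))1_{\mathsf p}.$$

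Explicitly,

$$\begin{aligned}\psi_D&=\phi-a-\bar D(1-1_{\mathsf e}), & \gamma_D&=O(T+n_t)1_{\mathsf p},\\ \psi_Q&=-\bar Q(1-1_{\mathsf e}), & \gamma_Q&=b(1-b/T)1_{\mathsf p}.\end{aligned}\tag{4}$$

**Lemma 1** *On every sample path,*

$$\int_0^t(c-\bar c)\,dA+V(x_t)-V(x_0)=\int_0^t\psi\,d\tilde A-V(\mathsf p)\int_0^t1_{\mathsf p}\,d\tilde S, \tag{5}$$

$$C=N\bar c+\int_0^{A_N}\psi\,d\tilde A-\int_0^{A_N}\gamma\,d\tilde S+\mathcal R. \tag{6}$$

*Proof* In a state $r>0$, Eq. 5 says $V'=\lambda\psi$. In state $\mathsf p$ it says $\mu V(\mathsf p)=\lambda\psi(\mathsf p)$. In state $\mathsf e$ it says $V(W)=\bar c-c(\mathsf e)$, which is Eq. 1.

The time from any instant of a preamble to its end equals $b-b\int d\tilde S$, the integral being over that remaining part. Summing over messages, or over preambles, gives
$$C=\int_0^{A_N}c\,dA-b\int_0^{A_N}w1_{\mathsf p}\,d\tilde S+\mathcal R,$$
where $\mathcal R$ comes from the part of the last BP after $A_N$. Substituting Eq. 5 gives Eq. 6. □

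## 3 Analysis of the SPA estimator

### 3.1 Resynchronization

Let $x,y$ be two copies driven by the same input and started in different states. Let $\theta$ be the first time their states agree. It has finite mean because of resets.

On the circle $\mathbb R/T\mathbb Z$ both phases move in the same direction. They jump only across the arcs $(0,a)$ and $(a,a+b)$, which contain no state. Neither copy can therefore pass the other without meeting it.

Consequently, $(\phi(x_t)-\phi(y_t))/T$ modulo 1 has a representative $u_t$ that lies in $(0,1)$ before $\theta$ and in $\{0,1\}$ afterwards. By Eq. 3 it is a martingale:

$$T\,du=-a\big(1_{\mathsf e}(x)-1_{\mathsf e}(y)\big)d\tilde A-b\big(1_{\mathsf p}(x)-1_{\mathsf p}(y)\big)d\tilde S. \tag{7}$$

The next lemma averages out the motion around the circle.

**Lemma 2** *Fix a polynomial $g$, and let $F''=-g$ with $F(0)=F(1)=0$. For a stopping time $\tau\le\theta$ put*
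$$I(g)=\frac1TE\int_0^\tau g(u_t)\,dt,\qquad \eta=1+\frac{E\tau}{T^2}.$$
*The following hold uniformly in $\tau$ and the initial states.*

*(a) The quantities $E\int_0^\tau g(u)\lambda1_{\mathsf e}(x)dt$ and $E\int_0^\tau g(u)\mu1_{\mathsf p}(x)dt$ equal $I(g)+O(\eta)$. So does the expected sum of $g(u)$ over the preamble starts of $x$ in $(0,\tau]$. The same is true for $y$.*

*(b) $I(g)=T^2\sigma^{-2}\,[F(u_0)-EF(u_\tau)]+O(\eta)$.*

*(c) $E\int_0^\tau(\psi_D(x)-\psi_D(y))^2dt=T^3I(u(1-u))+O(T^3\eta)$.*

*Proof* A copy leaves each of $\mathsf e$ and $\mathsf p$ at most $1+\tau/W$ times by time $\tau$. Its expected time in these states is therefore $O(T\eta)$. By Eq. 7, the expected total variation of $u$ on $[0,\tau]$ is $O(\eta)$. For any process $X$ of finite variation with $|X|\le\beta$, integration by parts now gives

$$E\int_0^\tau g(u_{t-})\,dX_t=O(\beta\eta). \tag{8}$$

(a) Take $X=\phi(x)/T$, whose drift is $\lambda1_{\mathsf e}-1/T$. Then take $X=1_{\mathsf e}(x)$, whose drift is $\mu1_{\mathsf p}-\lambda1_{\mathsf e}$. Finally take $X=1_{\mathsf p}(x)$, which rises at preamble starts and falls at rate $\mu1_{\mathsf p}$.

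(b) Before $\theta$, at most one copy is in $\mathsf e$ and at most one is in $\mathsf p$. Dynkin's formula and Taylor's theorem give
$$EF(u_\tau)-F(u_0)=-\frac1{2T^2}E\int_0^\tau g(u)\sum_{z\in\{x,y\}}\big(a1_{\mathsf e}(z)+b1_{\mathsf p}(z)\big)dt+O(\eta/T^2).$$
By (a), the expectation on the right is $2\sigma^2I(g)+O(\eta)$.

(c) Since $d=\phi(x)-\phi(y)$ is either $Tu$ or $T(u-1)$,
$$d^2=T^2u(1-u)-T(1-2u)d .$$
The functions $\phi,\psi_D,c_D$ are $O(T)$ and agree up to additive constants outside $\mathsf e$. We may thus replace $\phi$ by $\psi_D$ on the left and by $c_D$ on the right, at a cost of $O(T^3\eta)$ in the expected integral. By Eq. 5, the process $V_D(x)-V_D(y)=O(T^2)$ has drift $-\lambda(c_D(x)-c_D(y))$. Equation 8 shows that the last term contributes $O(T^3\eta)$. □

Take $g=1$ and $\tau=\theta$ in (b), and absorb the error term. For large $T$ this gives

$$E\theta=O(T^3)\ \text{ from all initial states},\qquad E\theta=\frac{bT^2}{2\sigma^2}+O(T)\ \text{ from }(\mathsf p,\mathsf e), \tag{9}$$

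since $u_0=b/T$ in the second case.

A perturbed path and the nominal path start from this second pair of states. They *resynchronize* when both are first empty. This happens when their states meet, or at the next sampling event if they meet in $\mathsf p$. Let $K$ be the number of nominal BPs affected, including the one in which the perturbation occurs.

**Theorem 1** *Assume Poisson arrivals and sampling. For every $W>0$, a perturbed path opens either as many BPs as the nominal path before resynchronizing, or one more. The latter has probability exactly $b/T$. As $T\to\infty$,*
$$EK=\frac{bT}{2\sigma^2}+O(1).$$

*Proof* By Eqs. 3 and 7, $u_\theta\in\{0,1\}$ is the excess number of BPs opened by the perturbed path. Optional stopping gives $Eu_\theta=b/T$. Moreover, $K-1$ counts the later nominal preamble starts up to the meeting time. Apply Lemma 2(a) and Eq. 9. □

The probability $b/T$ is also the fraction of time for which the preamble is on.

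### 3.2 Variance of SPA

For a function $f$ of the state and buffer content, let $\Delta^i_t$ be its nominal value minus its value on path $i$. This difference vanishes before $t_i$ and after resynchronization. Put

$$Y^f_t=\sum_iH_i\Delta^i_t,\qquad \Xi_i(f)=\int_0^\infty H_i\Delta_t^i\Big(H_i\Delta^i_t+2\sum_{j>i}H_j\Delta^j_t\Big)dt .$$

Then $\int_0^{A_N}(Y^f)^2dt=\sum_{i\le B}\Xi_i(f)+\mathcal R$. The $\Xi_i$ are identically distributed and integrable. Each depends only on the input after $z_{i-1}$, so it is independent of $\{B\ge i\}$. A BP contains $\lambda T$ messages on average, and Wald's identity gives

$$\lim_{N\to\infty}\frac1NE\int_0^{A_N}(Y^f_t)^2dt=\frac aT\,E\Xi_1(f). \tag{10}$$

The terms with $j>i$ turn out to dominate. They involve three paths, but polarization reduces them to pairs.

**Lemma 3** *We have*
$$E\Xi_1(\psi_D)\sim\frac{7T^5}{120\sigma^4},\quad E\Xi_1(1_{\mathsf p})\sim\frac{2bT^2}{3\sigma^4},\quad E\Xi_1(1_{\mathsf e})\sim\frac{2aT^2}{3\sigma^4},\quad E\Xi_1(\gamma_D)=O(T^4).$$

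*Proof* Let $f$ be one of the first three functions. For any pair of copies and any stopping time with $E\tau=O(T^2)$, Lemma 2 applied to $\tau\wedge\theta$ gives

$$E\int_0^\tau(f(x)-f(y))^2dt=\frac{\beta T^2}{\sigma^2}\,[F(u_0)-EF(u_\tau)]+O(\beta). \tag{11}$$

For $\psi_D$, $\beta=T^3$ and $F=(u^4-2u^3+u)/12$. For $1_{\mathsf p}$ and $1_{\mathsf e}$, $F=u(1-u)/2$, with $\beta=2b$ and $\beta=2a$ respectively.

Start three copies $x,x',y$ from $\mathsf p$, $\mathsf e$ and $y_0\neq\mathsf p$, and define
$$\Gamma(y_0)=E\int_0^\infty\big(f(x)-f(x')\big)\big(f(x)-f(y)\big)dt .$$
The integrand vanishes after the meeting time $\tau$ of $x$ and $x'$, and $E\tau=O(T^2)$ by Eq. 9. Twice the integrand equals
$$(f(x)-f(x'))^2+(f(x)-f(y))^2-(f(x')-f(y))^2 .$$

Apply Eq. 11 to each pair with this same $\tau$. The terminal values cancel because $x_\tau=x'_\tau$. If $u$ is the initial separation of $x$ and $y$, we obtain

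$$\begin{aligned}2\Gamma(y_0)&=\frac{\beta T^2}{\sigma^2}\big[F(b/T)+F(u)-F(u-b/T)\big]+O(\beta)\\&=\frac{\beta bT}{\sigma^2}\big[F'(0)+F'(u)\big]+O(\beta).\end{aligned} \tag{12}$$

By the strong Markov property,
$$E\Xi_1=E[H_1^2]\,\Gamma(\mathsf e)+2\mu E\sum_jH_j\Gamma(x^1_{t_j}),$$
where the sum is over those $j\ge2$ for which $x^1$ has not met $x$ by time $t_j$. The first term is $O(\beta T)$.

An index $j$ in the sum requires $K\ge j-1$, an event independent of $H_j$. Replacing $H_j$ by $\mu$ therefore costs at most $O(\beta T)\,O(T^{-1/2})\,EK=O(\beta T^{3/2})$.

Lemma 2(a,b), with $g=F'(0)+F'$ and $u_0=b/T$, gives
$$E\sum_jg(u_{t_j})=\frac{bT}{\sigma^2}\int_0^1(1-u)g(u)\,du+O(1).$$
Combining this with Eq. 12,
$$E\Xi_1=\frac{\beta T^2}{\sigma^4}\Big[\frac{F'(0)}2+\int_0^1F\Big]+O(\beta T^{3/2}).$$
The bracket is $\frac1{24}+\frac1{60}=\frac7{120}$ for $\psi_D$, and $\frac14+\frac1{12}=\frac13$ in the other two cases.

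It remains to treat $\gamma_D$. Let $n^*_t$ count the arrivals since $W$ time units before the last sampling event preceding $t$, or since time 0 if there is no such event. It bounds the buffer content of every path. Also $E[(n_t^*)^6;\,n^*_t>2\lambda T]$ is exponentially small in $T$, uniformly in $t$.

By Eq. 9 and the Markov property, the resynchronization time has an exponential tail on the scale $T^3$. Hence the moments of $H_1\sum_{j\le K}H_j$ grow at most polynomially in $T$. By Hölder's inequality, the times with $n_t^*>2\lambda T$ contribute $o(1)$ to $E\Xi_1$.

At all other times, Eq. 4 gives
$$|\Delta_t^1\Delta_t^j|=O(T^2)\big(1_{\mathsf p}(x_t)+1_{\mathsf p}(x^j_t)\big).$$
Given the history at $t_j$, the last factor has expected integral $O(EK)=O(T)$ up to the resynchronization of path $j$. Only indices $j\le K$ contribute, and $E\sum_{j=2}^KH_j\le\mu EK$ by the independence used above. The total is $O(T^4)$. □

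**Theorem 2** *With Poisson arrivals and sampling, as $T\to\infty$,*
$$v(G_D)\sim\frac{7T^4}{120\sigma^4},\qquad v(G_Q)\sim\frac{2ab^2T}{3\sigma^4}.$$

*Proof* Apply Eq. 6 to $x$ and to $x^i$. The inserted sampling event contributes the nominal value $\gamma(t_i)$ to $C-C^i$. The remainders cancel for every path that has resynchronized by $A_N$. Therefore

$$NG=\sum_{i\le B}\xi_i+\int_0^{A_N}Y^\psi d\tilde A-\int_0^{A_N}Y^\gamma d\tilde S+\mathcal R,$$

where $\xi_i=H_i\gamma_D(t_i)$ for delay and $\xi_i=H_i\gamma_Q(t_i)-1$ for the preamble.

The two integrals are orthogonal martingales. By Eq. 10, their total variance divided by $N$ tends to
$$\frac aT\big[\lambda E\Xi_1(\psi)+\mu E\Xi_1(\gamma)\big].$$
By Eq. 4 and Lemma 3, this has the stated asymptotics. The first term dominates for delay and the second for the preamble.

Let $\nu_i$ be the number of messages in BP $i$, and put $\kappa=E\xi_1/E\nu_1$. The pairs $(\xi_i,\nu_i)$ are i.i.d., and
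$$\sum_{i\le B}\xi_i=\kappa N+\sum_{i\le B}(\xi_i-\kappa\nu_i)+\mathcal R .$$
By Wald's second identity, the variance of this sum divided by $N$ tends to $E(\xi_1-\kappa\nu_1)^2/(\lambda T)=O(E\xi_1^2/T)$. This is $O(T)$ for delay and $O(1/T)$ for the preamble. By the Cauchy–Schwarz inequality, it does not affect the leading terms. □

## 4 Minimum variance gradient estimation

### 4.1 The optimal estimator

Fix $N$ and $W$. An *estimator* is a function of $A_1,\dots,A_N$, the sampling process and any independent randomization, square integrable under the Poisson law. It may use the values of $\lambda$, $\mu$ and $W$.

Call it *universally unbiased* if its mean is $N^{-1}\partial_WE[C]$ whenever the law of $(A_1,\dots,A_N)$ has a bounded density with respect to the Poisson law. An estimator that is unbiased for all traffic certainly has this property.

Define
$$R=\frac1N\,\partial_WE[C\mid\mathcal A].$$
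To compute it, let $\pi_j$ be the probability, given $\mathcal A$, that message $j$ opens a BP. Such a BP is still open at $A_l$ with probability $e_{jl}=\exp\{-\mu(A_l-A_j-W)^+\}$. Hence

$$\pi_l=1-\sum_{j<l}\pi_je_{jl},\qquad \dot\pi_l=-\sum_{j<l}\big(\dot\pi_j+\mu\pi_j1\{A_j+W<A_l\}\big)e_{jl}. \tag{13}$$

Given $\mathcal A$, message $l$ has mean delay $b+\sum_{j\le l}\pi_j(A_j+W-A_l)^+$, and $C_Q$ has mean $b\sum_{l\le N}\pi_l$. If no two arrivals are exactly $W$ apart, it follows that

$$R_D=\frac1N\sum_{l\le N}\ \sum_{j\le l:\,A_j+W>A_l}\big[\pi_j+\dot\pi_j(A_j+W-A_l)\big],\qquad R_Q=\frac bN\sum_{l\le N}\dot\pi_l. \tag{14}$$

**Lemma 4** *The SPA estimators satisfy $E[G\mid\mathcal A]=R$. Moreover, let $f$ be a function of the state such that $f(r)$ is smooth in $(r,W)$ and $f(\mathsf e)$ is smooth in $W$. For fixed $W$, every moment of $\partial_WE[f(x_t)\mid\mathcal A]$ is bounded uniformly in $t$, and uniformly in $N$ when $t=A_N$.*

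*Proof* Fix the arrivals, and give message $j$ its own timer $W_j$. The formulas above show that the mean cost is smooth near $W_1=\dots=W_N=W$. Its derivative in $W$ is thus the sum of the partial derivatives.

The probability $\pi_j$ does not depend on $W_j$. Suppose $j$ opens a BP, and put $t'=A_j+W_j$. The end time $z$ has density $\mu e^{-\mu(z-t')}$ on $(t',\infty)$. Given $z$, the mean total delay is a function $M(z)$ that does not depend on $W_j$ and is continuous away from arrival times. We have
$$\frac{d}{dt'}\int_{t'}^\infty\mu e^{-\mu(z-t')}M(z)\,dz=\mu\,[EM(z)-M(t')].$$
Here $M(t')$ is the mean cost of the perturbed path. For the preamble the conditional mean has the form $M(z)-W_j$, which adds $-1$. Summing over $j$ gives the conditional mean of Eq. 2 with $\mu$ in place of $H_i$. By Section 2.1, that replacement preserves the conditional mean.

Apply the same calculation to $f(x_t)$. It gives $\mu E[\sum_{t_i<t}(f(x_t)-f(x_t^i))\mid\mathcal A]$, plus bounded terms from a running timer and from the dependence of $f$ on $W$. Only paths launched since the last reset contribute. Jensen's inequality completes the proof. □

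**Theorem 3** *Assume Poisson sampling. For every $N$ and $W>0$, both $R$ and the SPA estimator are universally unbiased. Under Poisson arrivals, every universally unbiased estimator $G$ satisfies*
$$\operatorname{Var}G=\operatorname{Var}R+E(G-R)^2 .$$

*Proof* By Eqs. 13 and 14, $E[C\mid\mathcal A]$ is locally Lipschitz in $W$, uniformly in the arrivals. Dominated convergence shows that $R$ is universally unbiased, and Lemma 4 gives the same for SPA.

Now let $G$ be universally unbiased. Conditioning the Poisson law on an event of positive probability in $\sigma(A_1,\dots,A_N)$ gives a bounded density. Thus $G-R$ integrates to zero on every such event, which means $E[G\mid A_1,\dots,A_N]=R$. The identity follows. □

### 4.2 Implementation

The sender can evaluate $R$ without observing any sampling event. It keeps a first-in first-out list of recent messages, and the sums $X_0,X_1,X_2$ of $\pi_j$, $\dot\pi_j$ and $\dot\pi_j(A_j+W)$ over that list. It also keeps two sums $Z_0,Z_1$ for older messages. All five start at zero. At arrival $l$:

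1. Multiply $Z_0$ and $Z_1$ by $e^{-\mu(A_l-A_{l-1})}$, where $A_0=0$.
2. Remove from the list each $j$ with $A_j+W<A_l$. Update the $X$'s, add $\pi_je_{jl}$ to $Z_0$, and add $\dot\pi_je_{jl}$ to $Z_1$.
3. Set $\pi_l=1-X_0-Z_0$ and $\dot\pi_l=-X_1-Z_1-\mu Z_0$. Append $l$ and update the $X$'s.
4. Add $X_0+X_2-A_lX_1$ to the total $NR_D$, and add $b\dot\pi_l$ to the total $NR_Q$.

Each message enters and leaves the list at most once. Only the last $W$ time units of traffic are stored.

### 4.3 Variance of the optimal estimator

Put $q_t=P(x_t=\mathsf e\mid\mathcal A)$ and $\Phi_t=E[\phi(x_t)\mid\mathcal A]$. With subscripts denoting initial states, define
$$k(t)=E_W1_{\mathsf e}(x_t)-E_{\mathsf e}1_{\mathsf e}(x_t),\qquad h(t)=E_W\phi(x_t)-E_{\mathsf e}\phi(x_t).$$

The time between BP openings has Laplace transform
$$\rho(s)=\frac{e^{-sW}}{(1+as)(1+bs)} .$$
The density of openings is $\lambda P(x_t=\mathsf e)$. From state $\mathsf e$ its transform is $U$, given below, and from state $W$ it is $\rho/(1-\rho)$. Using Eq. 3 for $h$, we obtain

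$$\begin{aligned}U&=\frac1{(1+as)(1-\rho)}, & \dot U&=\frac{-s\rho}{(1+as)(1-\rho)^2},\\ \hat k&=a(asU-1), & \hat h&=a(TU-1/s).\end{aligned}\tag{15}$$

The martingale $s\mapsto E_{x_s}f(x_{t-s})$ is the compensated sum of its jumps. Its sampling part has mean zero given $\mathcal A$, and an arrival changes it only in state $\mathsf e$. Taking $f=1_{\mathsf e}$ and $f=\phi$ gives

$$\begin{aligned}q_t&=\frac{a+h(t)}T+\int_0^tk(t-s)\,q_{s-}\,d\tilde A_s,\\ \Phi_t&=a+\lambda\int_0^th+\int_0^th(t-s)\,q_{s-}\,d\tilde A_s .\end{aligned}\tag{16}$$

The deterministic terms are the means from state $\mathsf e$, read off from Eqs. 3 and 15.

The kernels are built from finitely many convolutions of exponential densities on each bounded interval, shifted by multiples of $W$. Each shifted convolution has at least two factors, so the kernels are locally Lipschitz in $W$. Equation 16 can therefore be differentiated pathwise.

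For fixed $W$, the transforms of $k,h,\dot k,\dot h$ are analytic on $\operatorname{Re}s\ge0$, with a removable singularity at 0, and decay like $1/|s|$. These four functions thus lie in $L^2(0,\infty)$, and Plancherel's theorem applies.

**Lemma 5** *In $L^2(0,\infty)$,*
$$\lambda\|k\|^2\to1-\frac b{2\sigma},\qquad \|\dot k\|^2\sim\frac{a^4T}{6\sigma^6},\qquad \langle k,\dot k\rangle=o(T^{1/2}),$$
$$\|h\|^2=O(T^3),\qquad \|\dot h\|^2\sim\frac{a^2T^5}{360\sigma^6}.$$
*Also $\partial_W\hat h(0)=O(1)$, and $\hat k=O(T)$ and $\partial_W\hat k=O(T^2)$ uniformly on the imaginary axis.*

*Proof* For $s=i\omega$ write $\rho=|\rho|e^{-i\vartheta}$, where $\vartheta=W\omega+\arctan a\omega+\arctan b\omega$. Then $W\le\vartheta'\le T$. On the cell $\Omega_n=\{\omega:|\vartheta-2\pi n|\le\pi\}$,

$$|1-\rho|\asymp(1-|\rho|)+|\vartheta-2\pi n| . \tag{17}$$

*Case 1: the cell $\Omega_0$.* The function $\chi=(1-\rho)/(sT)$ is bounded away from zero, by Eq. 17. It is the transform of the equilibrium distribution of a cycle, so both $\chi$ and $\rho$ are $1+O(T|\omega|)$. Hence $\dot\chi=(\rho-\chi)/T=O(|\omega|)$. Since $TU=1/[s(1+as)\chi]$, we get $\hat h=O(T)$, while $\hat k$, $\partial_W\hat k$ and $\partial_W\hat h$ are $O(1)$.

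*Case 2: $|\omega|\ge\delta$ for a fixed $\delta\in(0,1]$.* Here $|1-\rho|$ is bounded below. Thus $\hat k$ and $\partial_W\hat k$ are $O_\delta(1/|\omega|)$, while $\hat h$ and $\partial_W\hat h$ are $O_\delta(T/|\omega|)$.

*Case 3: cells with $n\ne0$ that meet $[-1,1]$.* Here $|\omega|\asymp|n|/T$ and $1-|\rho|\asymp n^2/T^2$. Together with Cases 1 and 2, this gives the uniform bounds in the lemma. By Eq. 17, the integrals over $\Omega_n$ of
$$|U|^2,\qquad|\omega U|^2,\qquad|\dot U|^2,\qquad|\omega\dot U|^2$$
are respectively $O(T/n^2)$, $O(1/T)$, $O(T^3/n^4)$ and $O(T/n^2)$. The first bound gives $\|h\|^2=O(T^3)$.

For fixed $n\neq0$, put $\omega_n=2\pi n/T$ and $d_n=\sigma^2\omega_n^2/2$. Substitute $\vartheta-2\pi n=d_n\zeta$, so that $1-\rho\sim d_n(1+i\zeta)$ for fixed $\zeta$. Equation 17 justifies dominated convergence, and
$$\int_{\Omega_n}|\dot U|^2d\omega\sim\frac{\omega_n^2}{Td_n^3}\int_{\mathbb R}\frac{d\zeta}{(1+\zeta^2)^2}=\frac{4\pi}{T\sigma^6\omega_n^4}.$$
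The integral of $|\omega\dot U|^2$ has an extra factor $\omega_n^2$. The bounds of Case 3 allow us to sum over $n$. Since
$$\sum_{n\ne0}(2\pi n)^{-2}=\frac1{12},\qquad \sum_{n\neq0}(2\pi n)^{-4}=\frac1{720},$$
we obtain the asymptotics of $\|\dot k\|^2$ and $\|\dot h\|^2$.

Cases 1 and 3 also give $\int_{|\omega|\le\delta}|\hat k|^2=O(\delta+1/T)$. With Case 2, this yields $\langle k,\dot k\rangle=O(\sqrt{\delta T})+O_\delta(1)$. As $\delta$ is arbitrary, the inner product is $o(T^{1/2})$.

Finally, on $|\omega|\ge\delta$ the expansion
$$\lambda\hat k=-\frac1{1+as}+\frac{as}{1+as}\sum_{n\ge1}\rho^n$$
converges geometrically in $L^2$, uniformly in $W$. Its terms carry distinct powers of $e^{-i\omega W}$, so the cross terms vanish in the limit by the Riemann–Lebesgue lemma. Letting $T\to\infty$ and then $\delta\to0$,
$$\lambda\|k\|^2\to\frac a{2\pi}\int_{\mathbb R}\frac{1}{1+a^2\omega^2}\Big(1+\frac{a^2}{\sigma^2+a^2b^2\omega^2}\Big)d\omega=\frac12+\frac{a^2}{2\sigma(\sigma+b)}=1-\frac b{2\sigma}.\qquad\square$$

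**Theorem 4** *With Poisson arrivals and sampling, as $T\to\infty$,*
$$v(R_D)\sim\frac{a^3T^3}{180\,b\sigma^5},\qquad v(R_Q)\sim\frac{2a^7}{3\sigma^4T^3}.$$

*Proof* Put $\Psi_t=E[\psi(x_t)\mid\mathcal A]$, which depends only on arrivals up to $t$. Condition Eq. 5 on $\mathcal A$ and differentiate:
$$N(R-\partial_W\bar c)=\int_0^{A_N}\dot\Psi\,d\tilde A-\partial_WE[V(x_{A_N})\mid\mathcal A].$$
By Lemma 4, the last term is bounded in $L^2$ as $N\to\infty$, and $\dot\Psi_t$ is bounded in $L^4$. The integral has variance $\lambda E\int_0^{A_N}\dot\Psi^2dt$. By the Cauchy–Schwarz inequality, replacing $A_N$ by $aN$ changes this by $o(N)$. So $v(R)$ is the long-run time average of $E\dot\Psi_t^2$.

Apply the Itô isometry to the first line of Eq. 16 and to its derivative. The functions $Eq_t^2$, $Eq_t\dot q_t$ and $E\dot q_t^2$ satisfy renewal equations with kernel $\lambda k^2$. By Lemma 5, this kernel has mass below one for large $T$. Solving the equations in turn shows that the three time averages $m_0,m_1,m_2$ exist. With $\Lambda=1-\lambda\|k\|^2$, they satisfy

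$$\begin{aligned}\Lambda m_0&=a^2/T^2,\\ \Lambda m_1&=-a^2/T^3+\lambda\langle k,\dot k\rangle m_0,\\ \Lambda m_2&=a^2/T^4+\lambda\|\dot k\|^2m_0+2\lambda\langle k,\dot k\rangle m_1 .\end{aligned}$$

Lemma 5 gives
$$m_0\sim\frac{2\sigma a^2}{bT^2},\qquad m_1=o(T^{-3/2}),\qquad m_2\sim\frac{2a^5}{3b^2\sigma^4T}.$$

By Eq. 4, $\dot\Psi_Q=\bar Q\dot q+O(T^{-2})$. Hence $v(R_Q)\sim\bar Q^2m_2$, as claimed.

Likewise $\dot\Psi_D=\dot\Phi+\bar D\dot q+O(1)$, where
$$\dot\Phi_t=\lambda\int_0^t\dot h+\int_0^th(t-s)\dot q_{s-}\,d\tilde A_s+\int_0^t\dot h(t-s)q_{s-}\,d\tilde A_s .$$
The Laplace transform of the first term shows that it is the constant $\lambda\partial_W\hat h(0)=O(1)$ plus an $L^2$ function. The isometry then shows that the time average of $E\dot\Psi_D^2$ exists.

The time-averaged mean squares of $\bar D\dot q$ and of the second term are $O(T)$ and $\lambda\|h\|^2m_2=O(T^2)$. That of the third term is
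$$\lambda\|\dot h\|^2m_0\sim\frac{a^3T^3}{180\,b\sigma^5},$$
which dominates. □

**Corollary 1** *Assume Poisson arrivals and sampling. Let $\alpha\to\infty$ and let $W$ minimize $J$. Then*
$$v(G_J)\sim\frac{T^5}{6a\sigma^4},\qquad v(R_J)\sim\frac{a^3T^3}{180\,b\sigma^5},\qquad \frac{v(G_J)}{v(R_J)}\sim\frac{60\,b^2\sigma}{a^3}\,\alpha .$$

*Proof* At the optimum, $\alpha\sim T^2/(2ab)$. By Theorem 2, $\alpha^2v(G_Q)$ dominates $v(G_D)$. By Theorem 4, $v(R_D)$ dominates $\alpha^2v(R_Q)=O(T)$. In both cases the covariance is negligible by the Cauchy–Schwarz inequality. □

## 5 Resonance with periodic traffic

We now exhibit traffic that explains the scale $T^3$. Let arrivals be Poisson with intensity $\lambda(1+\varepsilon\cos\omega t)$, and let $J_{\varepsilon,\omega}(W)$ be the long-run expected cost per message. Derivatives in $W$ are taken with $\varepsilon$, $\omega$ and $\alpha$ fixed.

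**Theorem 5** *Assume Poisson sampling, and let $T\to\infty$ with $\alpha=O(T^2)$ and $\varepsilon T\to0$. Fix $\zeta\in\mathbb R$, and let $\omega\sim2\pi/T$ solve $T=2\pi/\omega+\sigma^2\omega\zeta/2$. Then*
$$J'_{\varepsilon,\omega}(W)=J'(W)-\frac{a\,\varepsilon^2T^3}{2\pi^3\sigma^4}\Big[\frac{\zeta}{(1+\zeta^2)^2}+o(1)\Big].$$

*Proof* Equation 16, still with $\tilde A=A-\lambda t$, remains valid by absolute continuity on bounded intervals. Taking expectations replaces $d\tilde A_s$ by $\lambda\varepsilon\cos(\omega s)\,ds$. Resets imply that $k$ and $h$ decay exponentially, and that the law of $x_t$ approaches a periodic one. The Fourier coefficients $p_n$ of the periodic limit of $Eq_t$ therefore satisfy
$$p_n=\frac aT1\{n=0\}+\frac{\lambda\varepsilon}2\,\hat k(in\omega)\,(p_{n-1}+p_{n+1}).$$

Write this as $p=(a/T)\delta_0+\varepsilon\mathsf Mp$ in $\ell^2(\mathbb Z)$. By Eq. 15, the second $W$-derivatives of $\hat k(in\omega)$ are bounded uniformly in $n$, locally in $W$. Thus $\mathsf M$ is differentiable in operator norm. Lemma 5 gives $\|\mathsf M\|=O(T)$ and $\|\dot{\mathsf M}\|=O(T^2)$. Since $\varepsilon T\to0$, the Neumann series yields

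$$p_0+p_2=\frac aT\,(1+o(1)),\qquad \dot p_0+\dot p_2=O(T^{-2}+\varepsilon T)=o(1). \tag{18}$$

By Eq. 5, $J_{\varepsilon,\omega}-J$ is the time average of $\varepsilon\cos(\omega t)\,E\psi_J(x_t)$. Since $\psi_J=\phi-a-J+J1_{\mathsf e}$, Eq. 16 gives

$$J_{\varepsilon,\omega}-J=\frac{\lambda\varepsilon^2}2\operatorname{Re}\big[(\hat h+J\hat k)(i\omega)\,(p_0+p_2)\big]. \tag{19}$$

Put $d=\sigma^2\omega^2/2$. We have $\vartheta(\omega)=2\pi+d\zeta+O(\omega^3)$, so $1-\rho\sim d(1+i\zeta)$. Hence $\hat h(i\omega)=O(T^3)$ and
$$\partial_W\hat h(i\omega)\sim\frac{-i\,aT\omega}{d^2(1+i\zeta)^2}.$$
Also $J=O(T)$ and $J'=O(1)$, so $J\hat k=O(T^2)$ and $\partial_W(J\hat k)=O(T^3)$. Differentiating Eq. 19 and using Eq. 18,
$$J'_{\varepsilon,\omega}-J'=\frac{a\varepsilon^2}2\Big[\frac\omega{d^2}\cdot\frac{-2\zeta}{(1+\zeta^2)^2}+o(T^3)\Big].$$
Finally, $\omega/d^2\sim T^3/(2\pi^3\sigma^4)$. □

**Corollary 2** *Assume Poisson sampling, and let $T\to\infty$ with $\alpha=O(T^2)$ and $N=o(T^3)$. There are two modulated Poisson streams, with amplitude $\varepsilon\to0$, whose cost derivatives at $W$ tend to $+\infty$ and $-\infty$, and for which the following holds. Any rule that guesses the sign of the derivative from the first $N$ arrivals and the sampling process errs with probability at least $\frac12-o(1)$ under one of them.*

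*Proof* Put $N'=\max(N,T^2)$ and $\varepsilon^2=(N'T^3)^{-1/2}$. Then $\varepsilon T\to0$, $N\varepsilon^2\to0$ and $\varepsilon^2T^3\to\infty$. Theorem 5 with $\zeta=\mp1$ gives the two derivatives.

For the first $N$ arrivals, the relative entropy of the homogeneous law with respect to either modulated law is
$$E\int_0^{A_N}\lambda\big[\varepsilon\cos\omega t-\log(1+\varepsilon\cos\omega t)\big]dt\le N\varepsilon^2$$
when $\varepsilon\le\frac12$. The sampling process has the same law in all cases. By Pinsker's inequality, the total variation distance between the two laws of the observations tends to zero. □

*Remark 1* Suppose $\varepsilon T\to0$ and $\varepsilon^2T^3\to\infty$. Hold the traffic fixed and increase $W$ so that $\zeta$ moves from $-1$ to $1$. By Theorem 5, for large $T$ the derivative changes from positive to negative, so the cost has a local maximum. Unimodality of the objective can thus fail for traffic with an arbitrarily small modulation.

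## 6 Conclusions

For Poisson channel sampling, the large variance of SPA in message batching has an avoidable part and an unavoidable part. The avoidable part comes from many long-lived, correlated perturbed paths. A recursion on the arrival times removes it, and lowers the variance at the Poisson optimum from order $W^5/N$ to order $W^3/N$. No universally unbiased estimator does better. With $o(W^3)$ messages, weak periodic traffic hides even the sign of the derivative.

The variance formulas are asymptotic, and we have not proved a finite-$N$ upper bound matching Corollary 2. The lower bounds concern estimating the derivative, not finding a nearly optimal $W$: by Eq. 19 the resonant ripple has height only $O(\varepsilon^2T^2)$. General renewal sampling remains open.
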